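# THE CONVERSE OF FEL'DMAN'S SUBGRADIENT THEOREM: TRUE FOR CLOSED K-ANALYTIC CONES, FALSE IN GENERAL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex maps into a chain complete ordered vector space have subgradients at algebraic interior points. This paper decides whether chain completeness is necessary. Let $Y$ be a topological vector space ordered by a closed cone, with K-analytic order intervals; for example, any separable Banach space with any closed pointed cone. If every convex map $\mathbb R\to Y$ has a subgradient at $0$, or every sublinear map into $Y$ has a linear minorant, then $Y$ is chain complete and its order bounded monotone sequences converge. Without K-analyticity the converse is false: a Banach space carries a closed cone for which it fails exactly when the space contains $\ell_\infty$. For spaces with K-analytic order intervals, we also obtain the exact condition for Kuhn–Tucker's theorem for programs that have a value function.

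## § 1. Introduction

A multiplier of a convex vector program is, up to sign, a subgradient of its value function. Wang [1] based a duality theory on this fact for order complete value spaces. Order completeness is necessary for the Hahn–Banach extension theorem and for the unrestricted Kuhn–Tucker theorem (see [8]). But it excludes even the cone of positive semidefinite matrices, and subgradients exist more generally. Valadier [2] and Zowe [3] gave topological sufficient conditions. Fel'dman [4] showed that it is enough for bounded chains to have suprema. The subject was developed by Borwein [5, 6] and Németh [7], and Linke [9] gave sublinear maps with no linear support. The natural question is whether Fel'dman's condition is necessary.

This paper first proves that it is necessary for every closed cone with K-analytic order intervals (Theorem 1). No lattice structure, normality, interior point or local convexity is assumed, and convex maps of **one real variable** already detect the condition. In a locally convex space, necessity also holds for Archimedean Souslin cones that are not closed (Theorem 2). We then show that it fails in general (Theorem 3), and determine the Banach spaces in which it can fail (Theorem 4). The last section treats Kuhn–Tucker's theorem. We do not characterize the existence of subgradients in completely arbitrary ordered spaces.

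We know of no earlier theorem giving necessity for an arbitrary closed cone, even in a separable Banach space. Testing an order by convex curves is an old idea (compare [5–7]), as is obstructing selections by uncountably many coordinates (compare [9, 10]). Our tests only place an element between two monotone sequences. The main difficulty is to pass from this to a *least* upper bound, since outside lattices the upper bounds need not be directed. We do so by a condensation argument on a binary tree, followed by averaging over a generic partition. The tree recalls Whitley's use of almost disjoint sets [11]. The category lemmas adapt arguments of Talagrand [12] and Andersen–Christensen [13].

## § 2. Definitions and Symbols

Vector spaces are real, and $\mathbb N=\{0,1,\dots\}$. The positive cone $C$ of an ordered vector space $Y$ satisfies $C\cap(-C)=\{0\}$. We write $[a,b]=\{y\mid a\le y\le b\}$. The order is *Archimedean* if, for $u\in C$, the inequalities $y\le\varepsilon u$ for all $\varepsilon>0$ imply $y\le0$.

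As in [1], an *ordered topological vector space* has a closed positive cone. It is therefore Hausdorff and Archimedean. The algebraic interior of a set $D$ is denoted by $D^i$. A *subgradient* of a convex map $f:D\subset X\to Y$ at $x_0$ is a linear map $T:X\to Y$ with $T(x-x_0)\le f(x)-f(x_0)$ on $D$.

We consider the following properties of $Y$, where $X$ ranges over all vector spaces.

- **(S)** Every convex map $f:D\subset X\to Y$ has a subgradient at every point of $D^i$.
- **(S₁)** Every convex map $\mathbb R\to Y$ has a subgradient at $0$.
- **(M)** Every sublinear map $X\to Y$ has a linear minorant.
- **(I)** If $(y_n)$ increases, $(z_n)$ decreases and $y_n\le z_n$ for all $n$, then some $w$ satisfies $y_n\le w\le z_n$ for all $n$.
- **(CC)** $Y$ is *chain complete*: every non-empty chain bounded above has a supremum.
- **(R)** In the given topology, every increasing sequence bounded above converges.

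A Hausdorff space is *Souslin* if it is a continuous image of a Polish space. It is *K-analytic* if it is the image of $\mathbb N^{\mathbb N}$ under an upper semicontinuous compact-valued map. We use these standard facts [14].

1) Compact spaces and Souslin spaces are K-analytic. K-analytic spaces are Lindelöf, and Souslin spaces are hereditarily Lindelöf.

2) K-analyticity passes to closed subspaces, finite products and continuous Hausdorff images.

3) A K-analytic subset of a Polish space is analytic, and hence has the Baire property.

Thus a closed cone has K-analytic order intervals in every separable complete metrizable vector space, and in every Borel linear subspace of one. The same holds in a dual Banach space with its weak\* topology, and in a weakly compactly generated Banach space with its weak topology [15].

We identify $\mathcal P(\mathbb N)$ with the compact space $2^{\mathbb N}$. Given a sequence $(d_n)$ in $C$, put $s(F)=\sum_{n\in F}d_n$ for finite $F$. We say that $w$ *bounds* $S\subset\mathbb N$ if $w\ge s(F)$ for all finite $F\subset S$. Every such $w$ is positive.

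## § 3. Basic Theorems

**Lemma 1** (Fel'dman [4]; see also [5]). *(CC) implies (S).*

*Proof* We recall the argument. Assume $x_0=0$ and $f(0)=0$. The quotients $f(tx)/t$ decrease as $t\downarrow0$, and are bounded below by $-f(-\varepsilon x)/\varepsilon$ for small $\varepsilon>0$. Their infimum $P(x)$ is sublinear in $x$, and $P\le f$ on $D$.

Every sublinear $Q\le P$ satisfies $Q(x)\ge-P(-x)$. So a chain of such maps has a sublinear pointwise infimum, and Zorn's lemma gives a minimal one, $Q$. For fixed $x$, the first paragraph gives a sublinear $Q_x$ with
$$Q_x(h)\le Q(x+h)-Q(x)\le Q(h).$$
By minimality, equality holds. Thus $Q$ is linear. ∎

**Lemma 2.** *If $Y$ is Archimedean, each of (S₁) and (M) implies (I). If $Y$ is an ordered topological vector space with Lindelöf order intervals, it suffices to assume (M) for $X$ of Hamel dimension $\aleph_1$.*

*Proof* Given the sequences in (I), put
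$$u=z_0-y_0,\qquad d_n=y_{n+1}-y_n,\qquad e_n=z_n-z_{n+1}.$$
Let $p:X\to\mathbb R$ be convex, with $\ell(x)=p(x)-p(-x)$ linear. Let $p_n\le p$ be convex functions such that, for each $x$, the number $\beta_n(x)=p(x)-p_n(x)$ vanishes for large $n$. Define
$$f(x)=\ell(x)y_0+p(x)u-\sum_n\beta_n(x)e_n-\sum_n\beta_n(-x)d_n .$$
The sums are finite. On any finite subset of $X$ we have, for large $N$,
$$f(x)=\ell(x)y_0+p(x)(z_N-y_N)+\sum_{n<N}p_n(x)e_n+\sum_{n<N}\bigl(\ell(x)+p_n(-x)\bigr)d_n .$$
Hence $f$ is convex. It is sublinear if $p$ and all the $p_n$ are.

*Assume (S₁).* Take $X=\mathbb R$, $\delta_n=1/(n+1)$, and
$$p(t)=t^++t^2,\qquad \beta_n(t)=\min\{t^+,((\delta_n-t)^+)^2\}.$$
The function $q_n(t)=t^2-((\delta_n-t)^+)^2$ is convex: it is $t^2$ for $t\ge\delta_n$, continued to the left by its tangent. So $p_n=\max\{t^2,\,t^++q_n\}$ is convex.

Fix $k$. For small $t>0$ we have $\beta_n(t)=t$ for all $n<k$. Therefore
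$$f(t)\le tz_k+t^2u,\qquad f(-t)\le-ty_k+t^2u .$$
Since $f(0)=0$, a subgradient $t\mapsto tw$ satisfies $y_k-tu\le w\le z_k+tu$ for small $t>0$. Hence $y_k\le w\le z_k$.

*Assume (M).* Let $X$ be the space of finitely supported real functions on an uncountable set $\Gamma$, and put
$$p(x)=\sum_\gamma x_\gamma^+,\qquad p_n(x)=\max_{|G|\le n}\sum_{\gamma\in G}x_\gamma .$$
Let $T\le f$ be linear, and write $w_\gamma=T1_{\{\gamma\}}$. If $|F|=N$ and $x=1_F/N$, then $\beta_n(x)=(1-n/N)^+$ and $\beta_n(-x)=0$. Evaluating at $\pm x$ gives
$$y_k-\frac kNu\le\frac1N\sum_{\gamma\in F}w_\gamma\le z_k+\frac kNu. \tag{1}$$
If $|\Gamma|>|Y|$, some $w$ equals $w_\gamma$ for infinitely many $\gamma$. Letting $N\to\infty$ in (1) gives $y_k\le w\le z_k$.

For the last assertion take $|\Gamma|=\aleph_1$. By (1), all $w_\gamma$ lie in the Lindelöf set $[y_0,z_0]$. So there is a point $w$ each of whose neighborhoods contains $w_\gamma$ for infinitely many $\gamma$. For every $N$, it lies in the closure of the averages in (1), and we conclude as before. ∎

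**Lemma 3.** *Let $Y$ satisfy (I), and let $u\in C$.*

a) *If $\pm(b_{j+1}-b_j)\le2^{-j}u$ for $j\ge1$, then some $w$ satisfies $\pm(w-b_j)\le2^{1-j}u$ for all $j\ge 1$.*

b) *Let $(d_n)\subset C$. Let $I_t\subset\mathbb N$ be disjoint finite sets, indexed by the finite binary words $t$, and suppose that $u$ bounds their union. For $\alpha\in2^{\mathbb N}$ put*
$$S_\alpha=\bigcup_jI_{\alpha|j},\qquad h_k(\alpha)=\sum_{j<k}s(I_{\alpha|j}).$$
*Then there are $u_t\in C$ and $w_\alpha\in[0,u]$ such that $u_{t0}+u_{t1}\le u_t$ and*
$$u_{t_1}+\dots+u_{t_N}\le u\quad\text{for pairwise incomparable words }t_i, \tag{2}$$
$$h_k(\alpha)\le w_\alpha\le h_k(\alpha)+u_{\alpha|k}\quad\text{for all }k. \tag{3}$$

*Proof* For a), apply (I) to $b_j-2^{1-j}u$ and $b_j+2^{1-j}u$.

For b), suppose that $v$ bounds a disjoint union $S\cup S'$. Apply (I) to $s(S\cap[0,n))$ and $v-s(S'\cap[0,n))$. This writes $v$ as the sum of a bound of $S$ and a bound of $S'$. Starting with $u_\emptyset=u$, we can therefore choose bounds $u_t$ of $\bigcup_{r\supseteq t}I_r$ such that
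$$u_t=s(I_t)+u_{t0}+u_{t1}.$$
Induction on the greatest length of the words gives (2). The left side of (3) increases with $k$ from $0$, and the right side decreases from $u$. So (I) supplies $w_\alpha$. ∎

Call $\mathcal A\subset\mathcal P(\mathbb N)$ *large* if, for all pairwise disjoint finite sets $F,J_0,J_1,\dots$, there is an infinite $K$ with $F\cup\bigcup_{k\in K}J_k\in\mathcal A$.

**Lemma 4.** a) *A large set with the Baire property is comeager.*

b) *Let $A\subset\mathbb N$ be infinite, $\mathcal A$ comeager in $\mathcal P(A)$, and $m\ge2$. Then $A$ has a partition $A_1,\dots,A_m$ with all $A_i$ and all $A\setminus A_i$ in $\mathcal A$.*

*Proof* a) Suppose that the set $\mathcal A$ is not comeager. Then its intersection with some cylinder $\{S\mid S\cap[0,n_0)=F\}$ is covered by an increasing sequence of closed nowhere dense sets $M_k$.

Choose $n_0<n_1<\cdots$ and $J_k\subset[n_k,n_{k+1})$ so that
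$$S\cap[n_k,n_{k+1})=J_k\ \Longrightarrow\ S\notin M_k .$$
This is done by treating the $2^{n_k}$ possible initial segments one after another. For every infinite $K$, the set $F\cup\bigcup_{k\in K}J_k$ lies in the cylinder and in no $M_k$. This contradicts largeness.

b) The maps $c\mapsto c^{-1}(i)$ and $c\mapsto A\setminus c^{-1}(i)$ from $\{1,\dots,m\}^A$ to $\mathcal P(A)$ are continuous and open. The inverse images of $\mathcal A$ under them are comeager, so they have a common point. ∎

**Lemma 5.** *Let $G$ be a Hausdorff topological vector space. If $\sigma:\mathcal P(\mathbb N)\to G$ is finitely additive and has a K-analytic graph, then $\sigma([n,\infty))\to0$.*

*Proof* Given a $0$-neighborhood $W$, take a closed symmetric $0$-neighborhood $V$ whose sixfold sum lies in $W$. The range of $\sigma$ is Lindelöf, so countably many translates of $V$ cover it. Their inverse images are analytic. One of these, $\mathcal B=\sigma^{-1}(y+V)$, is therefore comeager in a cylinder $\{S\mid S\cap[0,n_0)=F\}$.

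Let $n\ge n_0$ and $A=[n,\infty)$. Apply Lemma 4 b), with $m=3$, to $\{S\subset A\mid F\cup S\in\mathcal B\}$. We obtain
$$\sigma(A)=\sum_{i=1}^3\bigl(\sigma(F\cup(A\setminus A_i))-\sigma(F\cup A_i)\bigr)\in W. \qquad ∎$$

**Theorem 1.** *Let $Y$ be an ordered topological vector space whose order intervals are K-analytic. Then (S), (S₁), (M), (I), (CC) and (R) are equivalent. In (M) it suffices to take $X$ of Hamel dimension $\aleph_1$.*

*Proof* Clearly (S) implies (S₁) and (M), and (R) implies (I). By Lemmas 1 and 2, it remains to deduce (CC) and (R) from (I). Fix $(d_n)\subset C$ and a bound $u$ of $\mathbb N$.

*Step 1. The family of sets having a least bound is large.*

Index a given sequence of disjoint finite sets by binary words, and apply Lemma 3 b). The space $2^{\mathbb N}\times[0,u]$ is Lindelöf. So it has a point $(\alpha,w)$ each of whose neighborhoods contains uncountably many points $(\beta,w_\beta)$. We show that $w$ is the least bound of $S_\alpha$.

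If $\beta|k=\alpha|k$, then $w_\beta\ge h_k(\alpha)$. Since $C$ is closed, $w\ge h_k(\alpha)$ for every $k$. Thus $w$ bounds $S_\alpha$.

Let $v$ be another bound of $S_\alpha$. Fix $N\ge1$ and a neighborhood $V$ of $w$. We can successively choose $\beta_1,\dots,\beta_N\ne\alpha$, with $w_{\beta_i}\in V$, so that the numbers
$$k_i=\min\{k\mid \beta_i|k\ne\alpha|k\}$$
strictly increase. The words $\beta_i|k_i$ are pairwise incomparable, and $h_{k_i}(\beta_i)=h_{k_i}(\alpha)\le v$. By (2) and (3),
$$w_{\beta_1}+\dots+w_{\beta_N}\le Nv+u .$$
Shrinking $V$ with $N$ fixed gives $Nw\le Nv+u$. Since $N$ is arbitrary, $w\le v$.

Finally, if $F$ is finite and disjoint from $S_\alpha$, then $s(F)+w$ is the least bound of $F\cup S_\alpha$.

*Step 2. $\mathbb N$ has a least bound.*

Let $U$ be the set of all bounds of $\mathbb N$. Put
$$L=\{w\in[0,u]\mid w\le v\text{ for all }v\in U\},$$
$$\mathcal A=\{S\mid\text{some }w\in L\text{ bounds }S\}.$$
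The set $L$ is closed and convex. The relation "$w$ bounds $S$" is closed, because it says that $F\not\subset S$ or $w\ge s(F)$ for each finite $F$. Thus $\mathcal A$ is the projection of a closed subset of $\mathcal P(\mathbb N)\times[0,u]$, and is analytic.

A least bound of any set belongs to $L$. So $\mathcal A$ is large by Step 1, and comeager by Lemma 4 a).

For $m\ge2$, Lemma 4 b) gives a partition $A_1,\dots,A_m$ of $\mathbb N$ and elements $w_i\in L$ bounding $\mathbb N\setminus A_i$. Let $a_m$ be their average. Each integer belongs to exactly $m-1$ of the sets $\mathbb N\setminus A_i$. Hence
$$a_m\in L,\qquad a_m\ge\Bigl(1-\frac1m\Bigr)s(F)\quad\text{for all finite }F.$$
It follows that $a_m+u/m\in U$, and so $a_l\le a_m+u/m$ for all $l,m\ge2$.

Apply Lemma 3 a) to $b_j=a_{2^j}$. For all finite $F$, all $v\in U$ and all $j\ge1$, the resulting $w$ satisfies
$$s(F)-3\cdot2^{-j}u\le w\le v+2^{1-j}u .$$
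So $w$ is the least element of $U$. Taking successive differences, we conclude that every increasing sequence bounded above has a supremum.

*Step 3. (CC) holds.*

A chain without a greatest element has an increasing cofinal family $(y_\xi)_{\xi<\kappa}$, with $\kappa$ an infinite regular cardinal. Suppose that it is bounded above by $v$. Step 2 treats countable $\kappa$.

If $\kappa$ is uncountable, the closures of the tails have the countable intersection property in the Lindelöf space $[y_0,v]$. They therefore have a common point. Since $C$ is closed, this point is above every $y_\xi$ and below every upper bound.

*Step 4. (R) holds.*

By Step 2, every $S\subset\mathbb N$ has a least bound $\sigma(S)$, and $\sigma$ is finitely additive. Moreover, $w=\sigma(S)$ exactly when $w$ bounds $S$ and $\sigma(\mathbb N)-w$ bounds $\mathbb N\setminus S$. So the graph of $\sigma$ is closed in $\mathcal P(\mathbb N)\times[0,u]$. Lemma 5 gives $\sum_{k<n}d_k\to\sigma(\mathbb N)$. ∎

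For example, let $Y$ be any closed subspace of $C[0,1]$ with the pointwise order. Then convex maps $\mathbb R\to Y$ always have subgradients if and only if every increasing sequence with an upper bound in $Y$ converges uniformly.

In the locally convex Souslin case, the cone need not be closed.

**Theorem 2.** *Let $Y$ be an Archimedean ordered vector space whose cone is Souslin for some Hausdorff locally convex topology on $Y$. Then (S), (S₁), (M), (I) and (CC) are equivalent.*

*Proof* We must show that (I) implies (CC). Comparable elements lie in the same coset of $C-C$, so we may assume $Y=C-C$. This space is Souslin, hence hereditarily Lindelöf. So countably many continuous functionals separate its points. We may thus regard $Y$ as a linear subspace of $\mathbb R^{\mathbb N}$ with analytic order intervals.

First, each coordinate $\varphi$ is bounded on each interval $[0,u]$. Otherwise choose $x_n\in[0,2^{-n}u]$ with $|\varphi(x_n)|\ge1$. By Lemma 3 a), for each $S\subset\mathbb N$ there is $\tau(S)$ such that
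$$\pm\Bigl(\tau(S)-\sum_{n\in S,\,n<j}x_n\Bigr)\le2^{1-j}u\qquad(j\ge1).$$
By the Archimedean property, $\tau$ is uniquely determined and finitely additive, and $\tau(\{n\})=x_n$. Its graph is a countable intersection of analytic sets. Lemma 5 gives $x_n\to0$, a contradiction.

Put $\rho_\varphi(v)=\sup\{|\varphi(x)|\mid0\le x\le v\}$. Grouping terms by their sign gives
$$\sum_i\rho_\varphi(v_i)\le2\rho_\varphi(u)\qquad\text{if }v_i\in C,\quad v_1+\dots+v_N\le u. \tag{4}$$

Now let $(d_n)\subset C$, and let $u$ be any bound of $\mathbb N$. By (4), the coordinatewise sum $s(S)=\sum_{n\in S}d_n$ exists in $\mathbb R^{\mathbb N}$ and is continuous in $S$. So $\mathcal A=s^{-1}([0,u])$ is analytic.

To see that $\mathcal A$ is large, take disjoint finite sets $F$ and $I_t$. Apply Lemma 3 b) with $u-s(F)$ in place of $u$. By (2) and (4), for each $\varphi$ the decreasing sequence $\rho_\varphi(u_{\alpha|k})$ tends to $0$ for all but countably many $\alpha$. Choose $\alpha$ for which this holds for every $\varphi$. Then (3) gives $s(S_\alpha)=w_\alpha$, and so $F\cup S_\alpha\in\mathcal A$.

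Lemma 4 and averaging now give $(1-1/m)s(\mathbb N)\in[0,u]$ for all $m\ge2$. Hence $s(\mathbb N)\in C$, and $s(\mathbb N)\le u$ for every bound $u$. The same argument shows that all tails of the series belong to $C$. Thus $s(\mathbb N)$ is the least bound.

Finally, apply (4) to the successive differences of an order bounded well-ordered chain. Only countably many differences can be non-zero, so the chain is countable. This proves (CC). ∎

## § 4. A Counterexample

Let $\Omega$ be a non-empty set of free ultrafilters on $\mathbb N$. Put
$$Y_\Omega=\Bigl\{(a,b,c)\in\ell_\infty\times\ell_\infty(\Omega)\times\ell_\infty(\Omega)\ \Bigm|\ b(\omega)+c(\omega)=\lim_\omega a\ \text{ for all }\omega\in\Omega\Bigr\},$$
with the supremum norm and the pointwise order. This is a Banach space. Its cone is closed and normal, and has the interior point $(2,1,1)$.

**Theorem 3.** a) *$Y_\Omega$ satisfies (S), but has an order bounded increasing sequence with no supremum.*

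b) *If $\Omega$ consists of all free ultrafilters, a monotone sequence in $Y_\Omega$ has an order limit (its supremum or infimum) only when it converges in norm.*

*Proof* a) Let $f:D\to Y_\Omega$ be convex, with $0\in D^i$ and $f(0)=0$. Denote its real coordinates by $f_n$, $g_\omega$, $h_\omega$. Choose linear functionals $\varphi_n\le f_n$. If $\varepsilon>0$ and $\pm\varepsilon x\in D$, then
$$|\varphi_n(x)|\le\varepsilon^{-1}\max\{\|f(\varepsilon x)\|,\|f(-\varepsilon x)\|\}. \tag{5}$$
So $\lim_\omega\varphi_n$ exists pointwise, and is a subgradient of $g_\omega+h_\omega$ at $0$. The scalar sum rule for subdifferentials writes it as $\psi_\omega+\chi_\omega$, with linear $\psi_\omega\le g_\omega$ and $\chi_\omega\le h_\omega$. These functionals also satisfy (5). Therefore
$$Tx=\bigl((\varphi_n(x))_n,\ (\psi_\omega(x))_\omega,\ (\chi_\omega(x))_\omega\bigr)$$
belongs to $Y_\Omega$, and $T$ is a subgradient of $f$ at $0$.

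The sequence $(1_{[0,n)},0,0)$ has the upper bounds $(1,1,0)$ and $(1,0,1)$. Its supremum would have to be $(1,0,0)$, which is not in $Y_\Omega$.

b) It suffices to consider a decreasing sequence $(a_n,b_n,c_n)$ with infimum $0$. For $k\in\mathbb N$ and $r=\inf_na_n(k)$, the element $(r1_{\{k\}},0,0)$ is a lower bound. So $r=0$. For $r=\inf_nb_n(\omega)$, the element $(0,r1_{\{\omega\}},-r1_{\{\omega\}})$ is a lower bound. So again $r=0$, and likewise $\inf_nc_n(\omega)=0$.

Thus $a_n\downarrow0$ pointwise on $\beta\mathbb N$. Dini's theorem gives $\|a_n\|\to0$, and $0\le b_n,c_n\le\|a_n\|$. ∎

**Remark.** If $\Omega$ is a single point, $Y_\Omega$ is isomorphic to $\ell_\infty$. By weighting the coordinates, it is also order isomorphic to a linear subspace of $\ell_2$. So "K-analytic" in Theorem 1 cannot be replaced by "separable metrizable".

In fact, if ZFC is consistent, it does not decide whether (S) implies (CC) for the projective linear subspaces of $\ell_2$ with the coordinate order. Under $V=L$ there is a projective free ultrafilter, and the example is projective. On the other hand, it is consistent that all projective sets have the Baire property [16]. Steps 1–3 of Theorem 1 then apply, since they use only the Lindelöf property and the Baire property of $\mathcal A$.

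## § 5. Banach Spaces

**Lemma 6.** *Let $Y$ be Archimedean and satisfy (M). Let $(d_n)\subset C$, and let $u$ bound $\mathbb N$. Then there is a finitely additive $\mu:\mathcal P(\mathbb N)\to[0,u]$ with $\mu(\{n\})=d_n$.*

*Proof* Let $E$ be the space of real sequences with finite range, and put $\lambda(a)=\limsup_n a(n)$. Take an uncountable set $\Gamma$ of greater cardinality than the set of linear maps $E\to Y$. For finitely supported $x:\Gamma\to E$ put
$$p(x)=\sum_\gamma\lambda(x_\gamma),\qquad p_n(x)=\max_{|G|\le n}\Bigl(\sum_{\gamma\in G}\lambda(x_\gamma)+\sum_{\gamma\notin G}x_\gamma(n)\Bigr).$$
These functionals are sublinear. Each $a\in E$ satisfies $a(n)\le\lambda(a)$ eventually, so $p_n(x)=p(x)$ for large $n$. Hence
$$P(x)=p(x)\Bigl(u-\sum_{n<k}d_n\Bigr)+\sum_{n<k}p_n(x)d_n$$
is independent of $k$ for large $k$, and defines a sublinear map.

Let $T\le P$ be linear. Infinitely many of its coordinate restrictions equal one map $T_0:E\to Y$. Place the same $a\in E$ in $N$ of these coordinates, and divide by $N$. We get
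$$T_0a\le\lambda(a)u+\sum_n(a(n)-\lambda(a))^+d_n-\sum_n\Bigl(1-\frac nN\Bigr)^+(\lambda(a)-a(n))^+d_n .$$
If $a\le0$, the first sum is at most $-\lambda(a)u$. So $T_0$ is positive. Also $T_01\le u$. Taking $a=\pm1_{\{n\}}$ and letting $N\to\infty$ gives $T_01_{\{n\}}=d_n$. Put $\mu(S)=T_01_S$. ∎

**Theorem 4.** *Let $Y$ be a Banach space.*

a) *If $Y$ has no subspace isomorphic to $\ell_\infty$, then (S), (M), (CC) and (R) are equivalent for every closed pointed cone in $Y$.*

b) *Otherwise $Y$ has a closed normal cone with non-empty interior which satisfies (S) but not (CC).*

*Proof* In a Banach space, (R) implies (CC). Indeed, a chain bounded above must be a Cauchy net, since otherwise it contains a divergent increasing sequence. Its limit is its supremum.

a) It remains to prove that (M) implies (R). Let $u$ bound the partial sums of $(d_n)\subset C$. By Lemmas 2 and 3 a), the span of $[-u,u]$ is a Banach space with unit ball $[-u,u]$. Its inclusion in $Y$ has a closed graph, because $C$ is closed and pointed. Hence $[0,u]$ is norm bounded, and so is the measure $\mu$ of Lemma 6.

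The Diestel–Faires theorem [17, Theorem I.4.2] says that a bounded finitely additive measure on a $\sigma$-algebra, with values in a Banach space not containing $\ell_\infty$, is strongly additive. In particular, $\sum_n\mu(\{n\})=\sum_nd_n$ converges.

b) Every copy of $\ell_\infty$ is complemented. So $Y$ is isomorphic to $Y_{\{\omega\}}\times(Z\times\mathbb R)$ for some Banach space $Z$. Order $Z\times\mathbb R$ by the cone $\{(z,r)\mid\|z\|\le r\}$. It satisfies (R), since an increasing sequence has $\|z_n-z_m\|\le|r_n-r_m|$. It therefore satisfies (S). By Theorem 3, the product cone has the required properties. ∎

## § 6. Kuhn–Tucker's Theorem

Let $Z$ be an ordered vector space with cone $C_Z$. Let $f:D\to Y$ and $g:D\to Z$ be convex maps on a convex set $D\subset X$. Consider the programs
$$(P_z)\qquad f(x)\to\min,\quad g(x)\le z .$$
They are feasible exactly when $z$ belongs to the convex set $\Delta=g(D)+C_Z$.

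Call $(P_0)$ *admissible* if $0\in\Delta^i$ and the value
$$h(z)=\inf\{f(x)\mid g(x)\le z\}$$
exists in $Y$ for every $z\in\Delta$. For order complete $Y$, Slater's condition and finiteness of $h(0)$ imply admissibility. A *multiplier* is a positive linear map $T:Z\to Y$ such that
$$f(x)+Tg(x)\ge h(0)\qquad(x\in D).$$

**Theorem 5.** *Let $Y$ be an ordered topological vector space with K-analytic order intervals. The following are equivalent:*

a) *$Y$ satisfies (R).*

b) *Every admissible program with values in $Y$ has a multiplier.*

c) *A multiplier exists for every admissible program with $X=Z=\mathbb R$ in which all feasible $(P_z)$ attain their minima.*

*Under these conditions, every multiplier is continuous whenever $Z$ is an ordered topological vector space with $\operatorname{int}C_Z\ne\emptyset$.*

*Proof* a)⇒b). If $x_1,x_2$ are feasible for $z_1,z_2$ and $0<\lambda<1$, then
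$$h(\lambda z_1+(1-\lambda)z_2)\le\lambda f(x_1)+(1-\lambda)f(x_2).$$
Taking the two infima successively shows that $h$ is convex. By Theorem 1, it has a subgradient $-T$ at $0$. For $z\ge0$ we have $Tz\ge h(0)-h(z)\ge0$. For $x\in D$,
$$f(x)+Tg(x)\ge h(g(x))+Tg(x)\ge h(0).$$

b)⇒c) is clear.

c)⇒a). Let $\phi:\mathbb R\to Y$ be convex with $\phi(0)=0$, and put $v=\phi(2)-\phi(1)$. The map $f(t)=\phi(t)-tv$ is decreasing on $D=[-1,1]$. With $g(t)=t$, every feasible $(P_z)$ has the solution $\min\{z,1\}$.

A multiplier $t\mapsto tw$ gives $\phi(t)\ge t(v-w)$ on $[-1,1]$, and hence on $\mathbb R$ by convexity. So (S₁) holds, and Theorem 1 gives (R).

For continuity, note that (R) makes order intervals topologically bounded. Otherwise there would be $u\in C$, a $0$-neighborhood $V$ and points $x_n\in[0,2^{-n}u]\setminus V$. This is impossible, since $\sum x_n$ converges by (R). If $e\in\operatorname{int}C_Z$, a positive $T$ maps the $0$-neighborhood $[-e,e]$ into the bounded set $[-Te,Te]$. Hence $T$ is continuous. ∎
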